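# SHARP MINIMAX BOUNDS FOR ESTIMATING AN ARBITRARY MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $X_i=\theta_i+\varepsilon_i$, where the errors have a known density and nothing is assumed about the distribution of the $\theta_i$. We find the minimax risk for estimating this distribution in the Lévy metric, with its exact constant. The error characteristic function is assumed to have no zeros and a regular tail, either exponential or polynomial; in the polynomial case the error density must be bounded. The risk is asymptotic to $\log\log n/(2\sqrt{\log n})$ for normal errors, $2\log\log n/\log n$ for Cauchy errors and $(0.3\log n/n)^{1/5}$ for double exponential errors. In the polynomial case with a finite error mean, we also find the exact order of the minimax $L^p$ risk for the empirical mixing distribution, $1\le p<\infty$. For double exponential errors the squared $L^2$ risk has order $n^{-1/3}$, whereas the best linear kernel estimator attains $n^{-1/4}$.

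*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G20.

*Key words and phrases.* Mixing distribution, deconvolution, Lévy metric, exact constant, compound estimation.

## 1. Introduction

Let

$$X_i=\theta_i+\varepsilon_i,\quad 1\le i\le n,\qquad f_0^*(t)=\int e^{itx}f_0(x)\,dx\ne0\quad\forall\,t,\tag{1}$$

where the $\varepsilon_i$ are iid with known density $f_0$ and distribution function $F_0$. In the *mixture model* the $\theta_i$ are iid from $G$, independently of the errors, and we estimate $G$. In the *compound model* they are arbitrary constants, and we estimate their empirical distribution function $G_n$.

Zhang [(1990), Theorem 3(i) and (25)] showed that Fourier kernel estimators converge in $L^2$ at a rate requiring no smoothness of $G$. His lower bounds concern other losses and smoother classes. We ask how far estimation without smoothness can be taken. Besides the $L^p$ norms we use the Lévy metric, which metrizes weak convergence:

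$$L(G,G')=\inf\{h>0:\ G(a-h)-h\le G'(a)\le G(a+h)+h\ \ \forall\,a\}.$$

Let $L_n$ be the minimax expected Lévy distance in either model, the supremum being over all $G$ or all $\theta\in\mathbb R^n$. Let

$$R_{n,p}=\inf_{\hat G}\sup_{\theta\in\mathbb R^n}E\int|\hat G(a)-G_n(a)|^p\,da.\tag{2}$$

**Example 1 (Normal).** The sample carries essentially no information about $G^*$ beyond the frequency $T=\sqrt{\log n}$. We shall see that two distributions whose characteristic functions agree on $[-T,T]$ can differ by moving a mass of about $e^{-u}$ across a gap of length $2u/T$. Balancing the two suggests the Lévy risk $T^{-1}\log T$, which exceeds the usual resolution $1/T$.

We consider two classes of errors satisfying (1).

**(S)** For some $\alpha,\kappa>0$ and $t_0,C>1$, $f_0^*$ has three continuous derivatives on $[t_0,\infty)$, and there
$$|f_0^*(t)|\ge t^{-C}e^{-\kappa t^\alpha},\qquad |(f_0^*)^{(l)}(t)|\le t^Ce^{-\kappa t^\alpha},\quad 0\le l\le3.$$

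**(O)** $B=\operatorname{ess\,sup}f_0<\infty$, and $t^\beta|f_0^*(t)|\to A\in(0,\infty)$ as $t\to\infty$ for some $\beta\ge1$. For some $t_0>1$, $|(f_0^*)^{(l)}(t)|\le C_lt^{-\beta-l}$ for all $l\ge0$ and $t\ge t_0$.

All stable densities satisfy (S). The double exponential density and the gamma densities of shape at least one satisfy (O).

Under (S), with $T_n=\{\log n/(2\kappa)\}^{1/\alpha}$, Theorems 1 and 5 give

$$T_nL_n=u_n+o(1),\qquad u_n=\log T_n-\tfrac32\log\log T_n-\tfrac12\log(2\pi).\tag{3}$$

Under (O), Theorems 2 and 6 give

$$L_n\sim r_n=\left\{\frac{2Bc_\beta}{(2\beta+1)A^2}\,\frac{\log n}{n}\right\}^{1/(2\beta+1)},\qquad c_\beta=\frac{\Gamma(2\beta-1)\Gamma(\beta+1/2)}{\sqrt\pi\,\Gamma(\beta)}.\tag{4}$$

Under (O) and $E|\varepsilon_1|<\infty$, Theorems 4 and 7 give

$$R_{n,p}\asymp n^{1-p}+n^{-p/(2\beta+1)}+n^{-1/(2\beta-1)},\qquad 1\le p<\infty.\tag{5}$$

There is no logarithm in (5), even where two regimes meet, and one estimator attains (5) for every $p$. The moment condition is necessary. We do not determine the constants in (5).

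**Table 1.** *Asymptotic risks. The last three columns refer to squared $L^2$ loss, and the last two to the compound model.*

| Errors | Minimax Lévy risk | Bound of Zhang (1990) | Best linear kernel | Minimax order |
|---|---|---|---|---|
| Normal | $\dfrac{\log\log n}{2\sqrt{\log n}}$ | $O((\log n)^{-1/2})$ | $\dfrac1{\pi\sqrt{\log n}}$ | $(\log n)^{-1/2}$ |
| Cauchy | $\dfrac{2\log\log n}{\log n}$ | none | $\infty$ | $\infty$ |
| Double exp. | $\Big(\dfrac{3\log n}{10n}\Big)^{1/5}$ | $O(n^{-1/5})$ | $n^{-1/4}/\sqrt8$ | $n^{-1/3}$ |

Optimal deconvolution rates under smoothness assumptions were obtained by Carroll and Hall (1988), Zhang (1990), Fan (1991) and Dattner, Goldenshluger and Juditsky (2011). Edelman (1988) gave an $L^2$ upper bound in the normal compound model. Without smoothness, but under tail conditions on $G$, Dedecker and Michel (2013) found the Wasserstein rates for supersmooth errors. Dedecker, Fischer and Michel (2015) found the $L^1$ rate $n^{-1/(2\beta+1)}$. Their Remark 3.3 quotes the squared $L^2$ bound $n^{-1/4}$ of Hall and Lahiri (2008) for double exponential errors and describes it as minimax. Over classes restricted only by a moment condition, Theorem 4 shows that it can be improved.

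The closest antecedent of (5) is del Álamo and Munk (2020). They found its last two exponents for compactly supported functions of bounded variation in white noise, with upper and lower bounds differing by a power of $\log n$.

To our knowledge the minimax Lévy risk has not been determined before. A term of order $T^{-1}\log T$ appears in Zolotarev's smoothing inequality; see Bobkov (2016). Our proof of (3) rests on an approximation theorem of Eremenko and Yuditskii (2007). The proof of (4) follows the optimal recovery approach to sup-norm loss of Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999), with monotonicity taking the place of smoothness.

We write $\psi^*$ for the Fourier transform of $\psi$ and call its support the spectrum of $\psi$. Put

$$H=1_{[0,\infty)},\qquad w(x)=(1+|x|)^{-3},\qquad Q_s(\psi)=\frac1{2\pi}\int|t|^{2s}|\psi^*(t)|^2dt.$$

The function $w$ is a density, $w(x+y)\le8w(x)$ for $|y|\le1$, and $w\le Cf_0*w$. Positive constants $c,C$ may change from line to line but do not depend on $n$, $\theta$ or the bandwidth.

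Since $E\,L(G_n,G)\le E\|G_n-G\|_\infty\le Cn^{-1/2}$, it suffices to prove the Lévy upper bounds in the compound model and the lower bounds in the mixture model. For $L^2$ loss in the mixture model we use the class

$$\mathscr G_b=\Big\{G:\int G(1-G)\le b\Big\},\qquad b>0,$$

on which $E\|G_n-G\|_2^2\le b/n$.

## 2. Kernel estimation in the Lévy metric

For a continuous function $J$ of bounded variation, let $\bar G(a)=n^{-1}\sum_iJ(a-X_i)$. Let $\hat G(a)$ be $\sup_{x\le a}\bar G(x)$, truncated to $[0,1]$. If

$$G_n(a-h)-v\le\bar G(a)\le G_n(a+h)+v\qquad\forall\,a,\tag{6}$$

then $\hat G$ satisfies the same inequalities, so $L(\hat G,G_n)\le\max(h,v)$. To obtain a proper distribution function, choose $x_n$ with $P(|\varepsilon_1|>x_n)\le n^{-2}$ and reset $\hat G$ to 0 below $\min X_i-x_n$ and to 1 from $\max X_i+x_n$ on. This preserves (6) outside an event of probability at most $1/n$.

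Let $F_n$ be the empirical distribution function of the $X_i$. Integration by parts, symmetrization and Doob's inequality give

$$E\|\bar G-E\bar G\|_\infty\le\operatorname{TV}(J)\,E\|F_n-EF_n\|_\infty\le C\operatorname{TV}(J)\,n^{-1/2}.\tag{7}$$

For $T\ge2$ let $V_T^*$ be even and smooth, equal to 1 on $[-T+1,T-1]$ and to 0 outside $[-T,T]$, with derivatives bounded uniformly in $T$. By Wiener's lemma, $V_T^*/f_0^*$ is the transform of a function $W_T\in L^1$. If $E|\varepsilon_1|<\infty$, the same lemma in the algebra $L^1((1+|x|)dx)$ gives $\int|xW_T(x)|dx<\infty$ [Reiter and Stegeman (2000)]. We write $V,W$ when $T=t_0+2$.

Let $\Lambda(u)$ be the least value of $\sup_{|x|\ge u}|\phi(x)-\operatorname{sgn}x|$ over entire functions of exponential type at most one. Eremenko and Yuditskii (2007, Theorems 2 and 3 and the proof of the latter) show that the minimum is attained by a real odd function that increases on $[-u,u]$, and that

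$$\Lambda(u)\sim\sqrt{2/(\pi u)}\,e^{-u},\qquad u\to\infty.$$

Hence, for each fixed real $y$,

$$\Lambda(u_n+y)\sim2e^{-y}u_n/T_n.\tag{8}$$

Put $\eta_n=(\log T_n)^{-2}$. Note that $n^{c\eta_n}$ grows faster than every power of $T_n$.

**Theorem 1.** *Under* (S) *there are kernels $J$, depending on $n$, such that*
$$\sup_\theta E\,L(\hat G,G_n)\le\{u_n+o(1)\}/T_n.$$

**Proof.** Fix $y>0$ and let $\phi$ be the extremal function for $u=u_n+y$. We first damp its oscillations. Let $k_0$ be an even Schwartz density with spectrum in $[-1,1]$, and let $\chi(x)$ be proportional to $\int_x^\infty zk_0(z)\,dz$, with $\chi(0)=1$. Then $\chi$ is even, integrable and decreasing on $[0,\infty)$, with spectrum in $[-1,1]$. The odd function

$$\tilde\phi(x)=\int_0^x\phi'(z)\chi(\eta_nz)\,dz$$

has spectrum in $[-1-\eta_n,1+\eta_n]$. Bernstein's inequality gives $|\phi'|\le2$, so $\operatorname{TV}(\tilde\phi)\le C/\eta_n$.

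If $P(Y>z)=\chi(\eta_nz)$ for $z\ge0$, then $\tilde\phi(x)=E\phi(x\wedge Y)$ for $x\ge0$. Put $m=E[\phi(Y);Y\le u]+P(Y>u)$. Then $m\to1$, because $\eta_nu\to0$. Moreover $|\tilde\phi-m|\le\Lambda(u)$ on $[u,\infty)$, and $\tilde\phi$ increases on $[-u,u]$. Thus $\Psi=(1+\tilde\phi/m)/2$ satisfies

$$H(x-u)-\frac{\Lambda(u)}{2m}\le\Psi(x)\le H(x+u)+\frac{\Lambda(u)}{2m}.$$

Take $T=T_n(1-3\eta_n)$, $T'=T_n(1-\eta_n)$ and $J=\Psi(T\,\cdot)*W_{T'}$. Then $J*f_0=\Psi(T\,\cdot)$. So (6) holds with $h=u/T$ and $v=\Lambda(u)/(2m)+\|\bar G-E\bar G\|_\infty$. By (8), $\Lambda(u)/(2m)<u/T$ for large $n$.

Apply the inequality $\|\psi\|_1\le C(\|\psi^*\|_2+\|(\psi^*)'\|_2)$ to $W_{T'}-W$. By (S),

$$\operatorname{TV}(J)\le T_n^Ce^{\kappa T'^\alpha}\le T_n^Cn^{1/2-c\eta_n}.$$

By (7) the risk is at most $u/T+o(1/T_n)=\{u_n+y+o(1)\}/T_n$. Let $y\downarrow0$ slowly. □

Now assume (O). Let $k\in C_c^\infty(-1,1)$ be an even density with distribution function $K$. For $0<h\le1$ put

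$$J_h=J_h^0+J_h^1,\qquad J_h^0=K(\cdot/h)*W,\qquad (J_h^1)^*(t)=\frac{\{1-V^*(t)\}k^*(ht)}{-itf_0^*(t)}.\tag{9}$$

Then $J_h*f_0=K(\cdot/h)$.

**Theorem 2.** *Under* (O), *the estimator with kernel $J_h$ and $h=r_n$ satisfies*
$$\sup_\theta E\,L(\hat G,G_n)\le(1+o(1))\,r_n\sqrt{Q_{\beta-1}(k)/c_\beta}.$$

**Remark.** By Lemma 2 in the Appendix, $\inf_kQ_{\beta-1}(k)=c_\beta$. The infimum is approached by smoothing the density proportional to $(1-x^2)^{\beta-1}$ on $(-1,1)$. This gives the upper bound in (4).

**Example 2 (Cauchy).** Here $f_0^*(t)=e^{-|t|}$ and $T_n=\frac12\log n$. The bound in Theorem 1 is asymptotic to $2\log\log n/\log n$, with no moment condition on $G$.

**Example 3 (Double exponential).** For $f_0(x)=e^{-|x|}/2$ we have $\beta=2$, $A=1$, $B=1/2$ and $c_2=3/2$. So $r_n=\{3\log n/(10n)\}^{1/5}$. The kernel is $J_h(x)=K(x/h)-h^{-2}k'(x/h)$, and the optimal $k$ is, in the limit, Epanechnikov's.

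**Proof of Theorem 2.** Inequality (6) holds with $v=\|\bar G-E\bar G\|_\infty$. By (7), $J_h^0$ contributes $O(n^{-1/2})$ to $Ev$. Let $Z$ be the part of $\bar G-E\bar G$ due to $J_h^1$, and put

$$\sigma^2=B\|J_h^1\|_2^2/n,\qquad z=\sigma\sqrt{2\log(1/h)},\qquad\lambda=z/\sigma^2.$$

By Lemma 3(i), $z\sim h\sqrt{Q_{\beta-1}(k)/c_\beta}$, and the square root is at least 1. It suffices to show that $E\max(z,\|Z\|_\infty)\le(1+o(1))z$.

Let $\delta=h/\log n$ and $Z_\pm=Z\pm\delta Z'$. The process $Z$ vanishes at infinity, and $|y\sinh x|\le\sum_\pm\{\cosh(x\pm y)-1\}$. Hence

$$\cosh(\lambda\|Z\|_\infty)-1\le\int|\lambda Z'\sinh\lambda Z|\le\delta^{-1}\sum_\pm\int\{\cosh\lambda Z_\pm(a)-1\}\,da.$$

By Lemma 3(i), $Z_\pm(a)$ is a sum of independent centered variables bounded by $Ch^{-\beta}/n=o(1/\lambda)$. Its variance satisfies $v_\pm(a)\le(1+o(1))\sigma^2$ and $\int v_\pm\le C\sigma^2$. Therefore, using convexity of the exponential in the second step,

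$$E\cosh\lambda Z_\pm(a)-1\le e^{(1+o(1))\lambda^2v_\pm(a)/2}-1\le\sigma^{-2}v_\pm(a)\,h^{-1-o(1)}.$$

Since $e^{\lambda z}=h^{-2}$, we obtain $Ee^{\lambda\max(z,\|Z\|_\infty)}\le h^{-2-o(1)}=e^{(1+o(1))\lambda z}$. Jensen's inequality completes the proof. □

## 3. Estimation in $L^p$

We first find the best performance of linear kernel estimators $\bar G(a)=n^{-1}\sum_iJ(X_i,a)$. The bound in Zhang's Theorem 3 is proved for such an average, before truncation. The calculation parallels that of Watson and Leadbetter (1963).

**Theorem 3.** *Suppose that $f_0$ is positive and continuous and $E|\varepsilon_1|<\infty$. Then, with the infimum over all measurable $J$,*

$$\inf_J\sup_\theta E\|\bar G-G_n\|_2^2=\frac1{2\pi}\int\frac{1-|f_0^*(t)|^2}{1+(n-1)|f_0^*(t)|^2}\,\frac{dt}{t^2}.\tag{10}$$

*This is asymptotic to $1/(\pi T_n)$ under* (S) *and to $(A^2n)^{-1/(2\beta)}/\{2\beta\sin(\pi/2\beta)\}$ under* (O).

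**Proof.** First let $J(x,a)=(H+\psi)(a-x)$. Finite risk forces $\psi\in L^2$. With $m(t)=1-it\psi^*(t)$, Plancherel's identity gives the risk

$$\frac1{2\pi}\int\Big\{|mf_0^*-1|^2|G_n^*|^2+\frac{|m|^2(1-|f_0^*|^2)}n\Big\}\frac{dt}{t^2}.$$

It is largest when all $\theta_i$ are equal. The integrand is then minimized by $m=n\overline{f_0^*}/\{1+(n-1)|f_0^*|^2\}$, for which $\psi\in L^2$. The minimum is the right-hand side of (10).

For general $J$ we use the Hunt–Stein argument. Suppose that its maximal risk is $r<\infty$. The functions $U_s(x,a)=J(x+s,a+s)-H(a)$ have squared norm at most $nr$ in $L^2(f_0(x)\,dx\,da)$. The risk at $\theta=(s,\dots,s)$ is a fixed continuous convex functional of $U_s$. Average $U_s$ over $|s|\le S$ and let $U$ be a weak limit point as $S\to\infty$. The functional is at most $r$ at $U$. A fixed diagonal shift changes the averaged kernel by $O(1/S)$ in $L^2_{\rm loc}$. So $U(x,a)+H(a)$ depends only on $a-x$, and the first case applies.

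The asymptotic forms follow by splitting the integral at $(1\pm\delta)T_n$ under (S), and by substituting $t=(A^2n)^{1/(2\beta)}y$ under (O). □

Under (O) a local bandwidth does better. Monotonicity of $G_n$ provides an upper bound for the bias that can itself be estimated without bias. We decrease the bandwidth until this estimate reaches the local noise level. The rule is modeled on that of Cai, Low and Xia (2013) for monotone regression; see also Lepski, Mammen and Spokoiny (1997).

Put $\gamma=\beta-1/2$, $h_j=2^{-j}$, $w_1(x)=\int_{|y|\ge|x|-2}|W(y)|\,dy$ and $\bar w=w*w_1$. With $J_h$ from (9), define

$$S_j(a)=\sum_iJ_{h_j}(a-X_i),\quad D_j(a)=S_j(a+h_j)-S_j(a-h_j),\quad\hat M(a)=\sum_i\bar w(a-X_i),$$

$$\hat\jmath(a)=\min\big\{j\ge0:\ D_j(a)\le\lambda\hat M(a)^{1/2}2^{j\gamma}\ \text{ or }\ 2^j\ge\hat M(a)\big\}.\tag{11}$$

Let $\tilde G(a)$ be $S_{\hat\jmath(a)}(a)/n$, truncated to $[0,1]$.

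**Theorem 4.** *Assume* (O) *and $E|\varepsilon_1|<\infty$. If $\lambda$ is a sufficiently large constant depending only on $f_0$ and $k$, then for every $1\le p<\infty$,*
$$\sup_\theta E\|\tilde G-G_n\|_p^p\le C\{n^{1-p}+n^{-p/(2\beta+1)}+n^{-1/(2\beta-1)}\}.$$
*Consequently $\sup_{G\in\mathscr G_b}E\|\tilde G-G\|_2^2\le C\{n^{-2/(2\beta+1)}+n^{-1/(2\beta-1)}\}$.*

The proof is in the Appendix.

**Example 3 (Double exponential, continuation).** The bound has order $n^{1-p}$ for $p\le5/4$, $n^{-p/5}$ for $5/4\le p\le5/3$ and $n^{-1/3}$ for $p\ge5/3$. At $p=2$ the linear risk (10) is asymptotic to $n^{-1/4}/\sqrt8$.

## 4. Lower bounds

We shall use the following consequence of the definition of $L$:

$$G(a-h)-G'(a+h)\ge v\quad\Longrightarrow\quad L(G,G')\ge\min(2h,v).\tag{12}$$

### 4.1. Lower bounds for supersmooth errors

As in Zhang (1990), we control the likelihood ratio pointwise. A small common contamination makes this possible for any two distributions with the same low frequencies.

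**Lemma 1.** *Assume* (S) *and let $T=T_n(1+\eta_n)$. Suppose that $G_+^*=G_-^*$ on $[-T,T]$. Let $G_0$ have density $g_0=w*(dG_++dG_-)/2$, and put*
$$G_\pm^\circ=(1-T_n^{-2})G_\pm+T_n^{-2}G_0.$$
*Then the laws of the sample under $G_+^\circ$ and $G_-^\circ$ are at total variation distance $o(1/T_n)$, uniformly in $G_\pm$.*

**Proof.** By (S) and three integrations by parts, $|f_0-f_0*V_T|\le\rho_nw$, where

$$\rho_n=T^Ce^{-\kappa(T-1)^\alpha}\le T^Cn^{-1/2-c\eta_n}.$$

Since $V_T*(dG_+-dG_-)=0$, the two marginal densities satisfy

$$|f_+-f_-|\le2\rho_ng_0\le C\rho_nf_0*g_0\le C\rho_nT_n^2f_-.$$

The $\chi^2$ divergence of the samples is at most $(1+C\rho_n^2T_n^4)^n-1=o(T_n^{-2})$. □

**Theorem 5.** *Assume* (S).

(i) $L_n\ge\{u_n+o(1)\}/T_n$.

(ii) *For large $n$, both $R_{n,2}$ and the minimax squared $L^2$ risk over $\mathscr G_b$ are at least $c/T_n$.*

**Proof.** (i) Take $T$ as in Lemma 1. Fix $y>0$ and put $u=u_n-y$ and $\delta=2u/T$. By (8), $\delta<\Lambda(u)$ for large $n$.

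In real $L^\infty(\mathbb R)$, the functions with spectrum in $[-1,1]$ form a weak-star closed subspace $\mathcal B$. Its members are entire of type at most one. Hence $\mathcal B$ is disjoint from the weak-star compact convex set

$$\mathcal K=\{\psi:\ |\psi-\operatorname{sgn}|\le\delta\text{ on }|x|\ge u,\ \ |\psi|\le1+\delta\text{ on }|x|<u\}.$$

By separation, some $\nu\in L^1$ with $\|\nu\|_1=2$ annihilates $\mathcal B$ and satisfies $\inf_{\mathcal K}\int\psi\nu>0$. Thus $\nu^*=0$ on $[-1,1]$, and

$$\int_{|x|\ge u}\nu\operatorname{sgn}-\int_{|x|<u}|\nu|>2\delta.$$

The positive and negative parts of $\nu$ are probability densities. If $F_+$ and $F_-$ are their distribution functions, the left-hand side equals $2\{F_-(-u)-F_+(u)\}$.

The distributions $G_\pm=F_\pm(T\,\cdot)$ satisfy the condition of Lemma 1, and $L(G_+,G_-)\ge2u/T$ by (12). The triangle inequality now shows that the average risk of any estimator at $G_\pm^\circ$ is at least

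$$\tfrac12(2u/T-2T_n^{-2})\{1-o(1/T_n)\}=\{u_n-y+o(1)\}/T_n.$$

Since $y>0$ is arbitrary, (i) follows.

(ii) With $k_0$ as in the proof of Theorem 1, let $G_\pm$ have densities $Tk_0(T\theta)(1\pm\cos3T\theta)$. Lemma 1 applies, and $\|G_+^\circ-G_-^\circ\|_2^2\ge c/T$ by scaling. The first absolute moments of $G_\pm^\circ$ tend to zero, so both eventually lie in $\mathscr G_b$. The two-point bound proves the assertion for $\mathscr G_b$. Since $E\|G_n-G\|_2^2\le b/n$, it also holds for $R_{n,2}$. □

**Example 1 (Normal, continuation).** By (ii), the order $(\log n)^{-1/2}$ in Zhang's $L^2$ bound cannot be improved. Formula (3) reads

$$\sqrt{\log n}\,L_n=\tfrac12\log\log n-\tfrac32\log\log\log n+\log(2/\sqrt\pi)+o(1).$$

### 4.2. Lower bounds for ordinary smooth errors

Let $\mathcal D$ be the space of real $d\in C_c^\infty(\mathbb R)$ whose moments of all integer orders from 0 to $\lfloor\beta\rfloor+2$ vanish. Fix $d\in\mathcal D$ with $d=1$ on $[-1,1]$, and a density $g_0\ge cw$. Choose $a_1,\dots,a_N\in[0,1]$ so that the functions $d((\cdot-a_j)/h)$ have disjoint supports. Choose $v>0$ with $m=Nv\|d'\|_1\le1/2$. For $\omega\in\{-1,0,1\}^N$ define the mixing density

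$$g_\omega(\theta)=(1-m)g_0(\theta)+\frac vh\sum_{j=1}^N(|d'|+\omega_jd')\Big(\frac{\theta-a_j}h\Big).\tag{13}$$

Raising $\omega_j$ by one adds $v\,d((\cdot-a_j)/h)$ to $G_\omega$. It multiplies $f_\omega=f_0*g_\omega$ by $1+\xi_j$, where

$$\xi_j=\frac{v\,\Delta_h(\cdot-a_j)}{hf_\omega},\qquad\Delta_h=f_0*d'(\cdot/h).$$

We have $cf_0*w\le f_\omega\le B$. So Lemma 3(ii) gives, uniformly in $\omega$,

$$|\xi_j(x)|\le Cvh^{\beta-1}\{w((x-a_j)/h)+h^3\},\qquad E_\omega\xi_j^2\le Cv^2h^{2\beta-1}.\tag{14}$$

**Theorem 6.** *Under* (O), $\liminf L_n/r_n\ge1$.

**Proof.** Fix $0<\tau<1$ and a small $\eta>0$. By Lemma 2 we may take $Q_{1-\beta}(d)<(1+\eta)/c_\beta$. By Lebesgue's differentiation theorem there is a uniform density $g_1$, on a closed interval not containing 0, with $f_0*g_1(0)>(1-\eta)B$. In (13) take

$$g_0=\eta w+(1-\eta)g_1,\qquad v=h=\tau r_n,\qquad a_j=jh^{1-\eta},\qquad N=\lfloor h^{2\eta-1}\rfloor.$$

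Then $m\to0$ and $\max a_j\to0$. For large $n$, $g_\omega\le\eta$ on each $[a_j-h,a_j+h]$. By (12),

$$L(G_\omega,G_{\omega'})\ge2(1-\eta)h\qquad\text{for distinct }\omega,\omega'\in\{-1,1\}^N.\tag{15}$$

On a fixed neighborhood of 0, $f_\omega\ge(1-3\eta)B$ for large $n$. Outside it, $|\xi_j|\le Ch^{\beta+3}$. Lemma 3(ii) and (4) therefore give

$$nE_\omega\xi_j^2\le\frac{1+\eta+o(1)}{1-3\eta}\,\tau^{2\beta+1}\,\frac{2\log n}{2\beta+1}.$$

Now $\log N\sim(1-2\eta)\log n/(2\beta+1)$. For small $\eta$ and large $n$, this bound and (14) yield

$$nE_\omega\xi_j^2\le2\tau\log N,\qquad\|\xi_j\|_\infty\to0,\qquad nE_\omega|\xi_j\xi_l|\le Ch^{3\eta}\log n\to0\quad(j\ne l).\tag{16}$$

We next show that erasing a random coordinate cannot be detected, by a truncated second moment argument [Ingster and Suslina (2003)]. Let $\omega$ have at least $N/2$ nonzero coordinates. For each such coordinate let $\omega^{(j)}$ be $\omega$ with $\omega_j$ replaced by 0. The likelihood ratio of the samples is

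$$\ell_j=dP_{\omega^{(j)}}/dP_\omega=\prod_i\{1-\omega_j\xi_j(X_i)\}.$$

Under $P_{\omega^{(j)}}$, (16) shows that $\log\ell_j$ has mean at most $(\tau+o(1))\log N$ and variance $O(\log N)$. Fix $\tau'\in(\tau,1)$ and put $\tilde\ell_j=\ell_j1\{\ell_j\le N^{\tau'}\}$. By Chebyshev's inequality and (16),

$$E_\omega\tilde\ell_j\to1,\qquad E_\omega\tilde\ell_j^2\le N^{\tau'},\qquad E_\omega\tilde\ell_j\tilde\ell_l\le(1+E_\omega|\xi_j\xi_l|)^n\to1.$$

So the average of the $\tilde\ell_j$ tends to 1 in $L^2(P_\omega)$, and the average of the $\ell_j$ tends to 1 in $L^1(P_\omega)$. That is, the average of the $P_{\omega^{(j)}}$ is within $o(1)$ of $P_\omega$ in total variation, uniformly in $\omega$.

Finally, let $\omega$ be uniform on $\{-1,1\}^N$ and let $\hat\omega$ be any estimator. Let $s_q$ be the probability that $\hat\omega=\omega$ when $q$ randomly chosen coordinates are erased before the sample is drawn. The data are independent of the erased signs, so $s_q\le2^{-q}$. We have just shown that $s_{q+1}-s_q\to0$ for each fixed $q$. Hence $s_0\to0$.

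Given $\hat G$, apply this to the $\hat\omega$ minimizing $L(\hat G,G_{\hat\omega})$. By (15), $L(\hat G,G_\omega)\ge(1-\eta)\tau r_n$ with probability tending to one. Let $\eta\downarrow0$ and then $\tau\uparrow1$. □

**Theorem 7.** *Let $1\le p<\infty$.*

(i) *Under* (O), *for large $n$,*
$$R_{n,p}\ge c\{n^{1-p}+n^{-p/(2\beta+1)}+n^{-1/(2\beta-1)}\}.$$
*The minimax squared $L^2$ risk over $\mathscr G_b$ is at least $c\{n^{-2/(2\beta+1)}+n^{-1/(2\beta-1)}\}$.*

(ii) *For any error density with $E|\varepsilon_1|=\infty$, $R_{n,p}=\infty$ for all $n$.*

**Proof.** (i) In (13) take $g_0=w(\cdot/\eta)/\eta$ and place all the bumps in $[0,\eta]$, with $\eta$ so small that $G_\omega\in\mathscr G_b$. If $nv^2h^{2\beta-1}\le1$, then by (14) adjacent vertices of $\{-1,1\}^N$ give samples with bounded $\chi^2$ divergence. Assouad's lemma [Tsybakov (2009), Theorem 2.12] gives

$$\max_\omega E_\omega\|\hat G-G_\omega\|_p^p\ge cNhv^p.$$

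The choice $v=h=n^{-1/(2\beta+1)}$, $N=\lfloor c/h\rfloor$ yields $cn^{-p/(2\beta+1)}$. The choice $v=c$, $h=n^{-1/(2\beta-1)}$, $N=1$ yields $cn^{-1/(2\beta-1)}$. This proves the assertion for $\mathscr G_b$.

For these distributions $G(a)\{1-G(a)\}\le C(1+|a|)^{-2}$. Binomial moment bounds then give $E\|G_n-G\|_p^p=O(n^{-p/2}\log n)=o(n^{-p/(2\beta+1)})$. So the larger of the two lower bounds also holds for $R_{n,p}$.

For the remaining term, fix $0<\delta<1$ with $\|f_0-f_0(\cdot-\delta)\|_1\le1$. Let the $\theta_i$ be independent and uniform on $\{i,i+\delta\}$. On $[i,i+\delta)$, $G_n$ equals $i/n$ or $(i-1)/n$ according to the value of $\theta_i$. Every guess of that value errs with probability at least $1/4$. The Bayes risk is therefore at least $n\delta(2n)^{-p}/4$.

(ii) Fix $\theta_2,\dots,\theta_n$ and let $\theta_1$ be uniform on $[-2S,2S]$. Then $G_n(a)$ takes two values $1/n$ apart, according to whether $\theta_1\le a$. Restricting to $|X_1|\le S$ and $|X_1-a|\le S$, we see that the Bayes risk is at least

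$$\tfrac12(2n)^{-p}\int_{-S}^S\min\{F_0(S)-F_0(y),\,F_0(y)-F_0(-S)\}\,dy.$$

The integral increases to $\int\min(F_0,1-F_0)=\infty$. □

**Example 2 (Cauchy, continuation).** By (ii), no estimator has bounded $L^p$ risk in the compound model. The Lévy risk nevertheless tends to zero uniformly, as in (3).

## APPENDIX

**Lemma 2.** *Let $\beta\ge1$ and $s=\beta-1$.*

(i) *The infimum of $Q_s(k)$ over even densities $k\in C_c^\infty(-1,1)$ is $c_\beta$.*

(ii) *For each $0<c<c_\beta$ there is $d\in\mathcal D$ with $d=1$ on $[-1,1]$ and $Q_{-s}(d)<1/c$.*

**Proof.** We use the identity

$$(-d^2/dx^2)^s\{(1-x^2)^s1_{|x|<1}\}=\Gamma(2s+1)\quad\text{on }(-1,1),$$

where the operator is the Fourier multiplier $|t|^{2s}$. It is trivial for $s=0$; see Getoor (1961) for $0<s<1$ and Dyda, Kuznetsov and Kwaśnicki (2017) for all $s>0$.

Let $k_\beta$ be the density proportional to $(1-x^2)^s$ on $(-1,1)$. Its transform is $O(|t|^{-s-1})$, so it lies in the Sobolev space $H^s$. By the identity, its $Q_s$ inner product with $k\in C_c^\infty(-1,1)$ is $c_\beta\int k$. Dilation and mollification extend this to all $k\in H^s$ supported in $[-1,1]$. Hence $Q_s(k_\beta)=c_\beta$, and by Cauchy–Schwarz $Q_s(k)\ge c_\beta$ for every such $k$ with integral 1. The same approximation of $k_\beta$ proves (i).

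Suppose that (ii) fails. Then $d(0)^2\le c\,Q_{-s}(d)$ for all $d\in\mathcal D$ that are constant on $[-1,1]$. By the Riesz theorem there is $\psi$ with $(2\pi)^{-1}\int|t|^{2s}|\psi|^2\le c$ such that, for these $d$,

$$d(0)=(2\pi)^{-1}\int\overline{d^*}\,\psi.$$

The right-hand side is continuous on the Schwartz functions satisfying the moment conditions of $\mathcal D$. It therefore extends to a tempered distribution $k$.

This distribution annihilates the members of $\mathcal D$ supported outside $[-1,1]$. So it coincides outside $[-1,1]$ with a single polynomial of degree at most $\lfloor\beta\rfloor+2$. Subtracting the polynomial, we may assume that $k$ is supported in $[-1,1]$. Then $k^*$ is continuous and equals $\psi$ almost everywhere, so $k\in H^s$ and $Q_s(k)\le c$. Testing against a $d\in\mathcal D$ equal to 1 near $[-1,1]$ gives $\int k=1$. This contradicts $c<c_\beta$. □

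**Lemma 3.** *Assume* (O). *The following inequalities hold for $0<h\le1$, and the equivalences hold as $h\to0$.*

(i) $|J_h^1(x)|+h|(J_h^1)'(x)|\le C(h+|x|)^{-\beta}w(x)$, *and* $\|J_h^1\|_2^2\sim A^{-2}h^{1-2\beta}Q_{\beta-1}(k)$.

(ii) *For nonzero $d\in\mathcal D$,* $|\Delta_h(x)|\le Ch^\beta\{w(x/h)+h^3\}(f_0*w)(x)$, *and* $\|\Delta_h\|_2^2\sim A^2h^{2\beta+1}Q_{1-\beta}(d)$.

(iii) $f_0\le Cf_0*w$ *almost everywhere.*

**Proof.** Both equivalences follow from Plancherel's identity, rescaling and dominated convergence.

For (i), split the transform smoothly into pieces supported on $|t|\asymp2^j$, $j\ge0$. By (O) and integration by parts, for every $q$ the $j$th piece of $J_h^1$ is bounded by

$$C_q2^{j\beta}(1+2^jh)^{-q}(1+2^j|x|)^{-q}w(x).$$

Its derivative obeys the same bound with $\beta+1$ in place of $\beta$. Summing over $j$ proves (i).

Write $f_0=f_0*V+r$. The function $r$ is bounded and $(r^*)'''$ is integrable, so $|r|\le Cw$. Also $|V|\le Cw$. This proves (iii).

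For (ii), $(d')^*$ vanishes at 0 to an order exceeding $\beta+3$. Hence $|V*d'(\cdot/h)|\le Ch^{\beta+3}w$. With $y=2^jh$, the $j$th piece of $r*d'(\cdot/h)$ is at most $C_qh^\beta y^4(1+y)^{-q}w(yx/h)$. Since $w(yx/h)\le\max(1,y^{-3})w(x/h)$, the pieces sum to at most $Ch^\beta w(x/h)$. Finally, $w(x/h)\le8\{w(x/h)+h^3\}w(x)$ and $w\le Cf_0*w$. □

**Proof of Theorem 4.** Put $p_*=1+1/\gamma=(2\beta+1)/(2\beta-1)$. At $p=p_*$ the asserted bound has order $n^{-1/(2\beta-1)}$. Since $|\tilde G-G_n|\le1$, it suffices to treat $p\le p_*$.

*Preliminary bounds.* The function $\bar w$ is bounded and integrable, $w+w_1\le C\bar w$, and $\bar w(x+y)\le8\bar w(x)$ for $|y|\le1$. Let $\mu=\sum_i\delta_{\theta_i}$ and $M(a)=E\hat M(a)$. Then

$$\int M=Cn,\qquad\mu[a-3,a+3]\le CM(a),$$

and $M$ varies by a factor of at most 8 on a unit interval.

Both $|J_h^0(x)-H(x)|$ and $|J_h^0(x+h)-J_h^0(x-h)|$ are at most $w_1(x)$. By Lemma 3(i) and $\beta\ge1$,

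$$|J_h(x)-H(x)|+|J_h(x+h)-J_h(x-h)|\le Ch^{-\gamma}\frac{h^{1/2}}{h+(|x|\wedge1)}\,\bar w(x).\tag{17}$$

Fix $a$ and write $M=M(a)$. By Lemma 3(iii), $\sum_if_0(x-\theta_i)\le CM$ for almost all $x$ with $|x-a|\le1$. So for every nonincreasing $\psi\ge0$ on $[0,1]$,

$$\sum_iE\,\psi(|a-X_i|\wedge1)\,\bar w(a-X_i)\le CM\int_0^1\psi.\tag{18}$$

Since $F_0-H=(H-J_1)*f_0+(K-H)$, (17) gives $|F_0-H|\le C\bar w*f_0$. Hence the sum of indicators $Y=\sum_i|H(a-X_i)-H(a-\theta_i)|$ has mean at most $CM$.

*The risk at a point.* Let $e=|S_{\hat\jmath}(a)-nG_n(a)|$ and $\sigma_j=M^{1/2}2^{j\gamma}$. Let $j_*=j_*(a)$ be the first $j\ge0$ with $\mu[a-2h_j,a+2h_j]\le\sigma_j$. We claim that

$$Ee^p\le CM+C\sigma_{j_*}^p1\{M\ge1\}.\tag{19}$$

By (11) and (17), always $e\le C(1+\hat M)^\beta\hat M+Y$. Both $\hat M$ and $Y$ are sums of bounded nonnegative independent variables. If $M<1$, their moments of every order at least one are $O(M)$, and (19) follows.

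Suppose that $M\ge1$. The event $\Omega=\{M/2\le\hat M\le2M\}$ fails with probability at most $2e^{-cM}$. The same crude bound and Cauchy–Schwarz give $Ee^p1_{\Omega^c}\le C$.

On $\Omega$ we have $2^{\hat\jmath}\le4M$. For $2^j\le4M$ put

$$\zeta_j=(D_j-ED_j)/\sigma_j,\qquad\zeta_j'=(S_j-ES_j)/\sigma_j,$$

all evaluated at $a$. By (17), (18) and the bound on $EY$, these are sums of uniformly bounded independent variables with bounded total variance. So each of their moments is uniformly bounded.

The function $ES_j$ is nondecreasing, and $ES_j(a-h_j)\le nG_n(a)\le ES_j(a+h_j)$. Therefore

$$|ES_j(a)-nG_n(a)|\le ED_j\le\mu[a-2h_j,a+2h_j].$$

On $\Omega$, stopping at $j$ by the first condition in (11) implies $ED_j\le(\sqrt2\lambda+|\zeta_j|)\sigma_j$. Stopping by the second implies $\sigma_j\ge M/\sqrt2$, since $\gamma\ge1/2$, and then $ED_j\le CM\le C\sigma_j$. In both cases

$$e\le(C+\sqrt2\lambda+|\zeta_j|+|\zeta_j'|)\sigma_j\qquad\text{on }\Omega\cap\{\hat\jmath=j\}.\tag{20}$$

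It remains to control late stopping. Let $l\ge1$ with $2^{j_*+l}\le4M$, and put $U=\sum_{j=j_*}^{j_*+l-1}\zeta_j$. Since $ED_j\le\sigma_j$ for $j\ge j_*$, the event $\Omega\cap\{\hat\jmath=j_*+l\}$ implies $U\ge l\lambda/2$ when $\lambda\ge5$.

By (17), each observation contributes at most $C\sum_j(Mh_j)^{-1/2}\le C$ to $|U|$. By (18),

$$\operatorname{Var}U\le C\int_0^1\Big(\sum_j\frac{h_j^{1/2}}{h_j+x}\Big)^2dx\le C\sum_{j,j'}(1+|j-j'|)2^{-|j-j'|/2}\le Cl.$$

Thus $E\exp(U)\le\exp(C_0l)$ with $C_0$ independent of $\lambda$, and

$$P(\Omega,\ \hat\jmath=j_*+l)\le\exp\{(C_0-\lambda/2)l\}.$$

By (20) and Cauchy–Schwarz,

$$Ee^p1_\Omega\le C\sum_{j\le j_*}\sigma_j^p+C\sigma_{j_*}^p\sum_{l\ge1}2^{l\gamma p}\exp\{(C_0-\lambda/2)l/2\}.$$

Choose $\lambda$ so that the last series converges at $p=p_*$. This proves (19).

*Integration.* Let $I=[i,i+1)$, $i\in\mathbb Z$, contain a point where $M\ge1$. Then $M_I=\inf_IM\ge1/8$. Put

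$$\tau_j=M_I^{1/2}2^{j\gamma},\qquad E_j=\{a\in I:\ \mu[a-2h_j,a+2h_j]>\tau_j\}.$$

Call $[a-2h_j,a+2h_j]$ heavy of level $j$ if $a\in E_j$. Only finitely many levels occur. Going from the finest level to level 0, select at each level a maximal family of heavy intervals disjoint from each other and from those already selected.

Every point of $E_j$ lies within $4h_j$ of the center of a selected interval of level at least $j$. So $2^j|E_j|$ is at most 8 times the number of such intervals. The $\tau_j$ grow geometrically and the selected intervals $\Pi$ are disjoint. Hence

$$\sum_j\tau_j2^j|E_j|\le8\sum_\Pi\ \sum_{j\le\operatorname{level}(\Pi)}\tau_j\le C\sum_\Pi\mu(\Pi)\le CM_I.\tag{21}$$

If $a\in I$ and $j_*(a)=j+1$, then $a\in E_j$ and $\sigma_{j_*}\le C\tau_j$. Also $\tau_j^{p_*}=M_I^{1/(2\gamma)}\tau_j2^j$. By (21),

$$\int_I\sigma_{j_*}^{p_*}\,da\le C\tau_0^{p_*}+C\sum_j\tau_j^{p_*}|E_j|\le CM_I^{2\beta/(2\beta-1)}.$$

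Hölder's inequality gives $\int_I\sigma_{j_*}^p\,da\le CM_I^q$ with $q=2\beta p/(2\beta+1)$. Since $M_I\ge1/8$ and $\sum_IM_I\le Cn$, we have $\sum_IM_I^q\le C(n+n^q)$. Integrating (19) and dividing by $n^p$ yields

$$E\|\tilde G-G_n\|_p^p\le C\{n^{1-p}+n^{-p/(2\beta+1)}\},\qquad 1\le p\le p_*.$$

The assertion for $\mathscr G_b$ follows from $E\|G_n-G\|_2^2\le b/n$. □
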